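# Questions with Thin Antecedents, Syntactically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shan and ten Cate (2002) showed that one partition question entails another just when the second can be rewritten using instances of the first. Many questions are not partitions, however. *Who can give me a ride?* is settled by one example, and *How does the menu depend on who is coming?* is settled by a rule. Inquisitive first order logic expresses such questions, but its entailment relation is not recursively enumerable.

We extend the characterization to a large fragment of this logic, keeping constant domains and rigid equality. Premises may use conjunction, inquisitive disjunction and both quantifiers freely, and may contain conditionals with *thin* antecedents. Roughly, a question is thin if its own antecedents are statements and, over a countable domain, it has only countably many weakest resolutions at each world. Conclusions may, in addition, have such premises as antecedents. We prove that such an entailment holds exactly when a resolution of the conclusion can be written in first order terms from resolutions of the premises. We also prove that thinness is necessary: among the questions whose antecedents are statements, no other can be admitted as an antecedent in the premises without making this characterization false.

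## 1 The inquisitive theory of questions

For Groenendijk and Stokhof (1984), a question divides the possible worlds into cells, one for each complete answer. Inquisitive first order logic (see Ciardelli 2023) uses the same models, but describes a question by the bodies of information that settle it. We begin by recalling this theory.

Fix a countable signature in which some function symbols are marked as *rigid*. A term is rigid if all its function symbols are. A *model* consists of a set $W$ of worlds, a nonempty domain $D$, and a first order structure on $D$ for each world. Rigid symbols have the same interpretation at all worlds, and $\approx$ always denotes identity. A *state* is a set of worlds.

A *statement* $\alpha$ is a first order formula. *Questions*, among which we count the statements, are generated by

$$\mu ::= \alpha \mid \mu\wedge\mu \mid \mu\sqcup\mu \mid \forall x\,\mu \mid \mathsf Ex\,\mu \mid \mu\to\mu .$$

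Under an assignment, which we usually leave implicit, a state $s$ *supports*

- $\alpha$ if $\alpha$ is true at every world in $s$;
- $\mu\wedge\nu$ if it supports both, and $\mu\sqcup\nu$ if it supports at least one;
- $\forall x\,\mu$ if it supports $\mu$ for every value of $x$, and $\mathsf Ex\,\mu$ if it does so for some value;
- $\mu\to\nu$ if every subset of $s$ that supports the *antecedent* $\mu$ supports $\nu$.

Support depends only on the worlds in $s$, and it passes to subsets. The empty state supports everything. We write $\Gamma\models\mu$ if, in all models and under all assignments, every state that supports the members of $\Gamma$ supports $\mu$. We assume that the questions in an entailment have finitely many free variables altogether. We also assume that the bound variables of each question differ from these and from one another.

Let $?\phi$ abbreviate $\forall\vec x(\phi\sqcup\neg\phi)$, where $\vec x$ lists the free variables of the statement $\phi$. A state supports $?\phi$ iff $\phi$ has the same extension at all its worlds. These are the *partition questions*. By contrast, the mention-some question $\mathsf Ex\,Px$ asks for one instance of $P$, and the dependence question $?Px\to{?Qy}$ asks how the extension of $P$ determines that of $Q$.

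Shan and ten Cate (2002) call a formula a *development* of $\phi$ if it is built by connectives and quantifiers from identities between rigid terms and results of substituting rigid terms into $\phi$. They prove that, for a closed statement $\chi$,

$$\chi,\ ?\phi\models{?\psi}\quad\text{iff}\quad \chi\models\forall\vec y\,(\psi\leftrightarrow\theta)\ \text{ for some development }\theta\text{ of }\phi, \tag{1}$$

where $\vec y$ lists the free variables of $\psi$. This is a form of the projective Beth theorem; see ten Cate and Shan (2007) and the survey by van Benthem (2026).

Several results go beyond partitions. In the propositional case, Ciardelli (2014) extracts from each proof a method for turning resolutions of the premises into a resolution of the conclusion. Grilletti (2019) proves the disjunction and existence properties over classical theories, without assuming rigid equality. Grilletti (2021) and Ciardelli and Grilletti (2022) axiomatize two fragments of the first order logic. Punčochář (2026), following Medvedev, assigns resolutions to all questions. These are set-theoretic objects, with no requirement that they be definable. On the negative side, Ciardelli and Kontinen (2026) show that entailment in the full language is neither compact nor recursively enumerable, also when equality is rigid. Any effective analogue of (1) therefore needs a restriction. Ours is the following.

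**Definition 1 (Thinness).** A question is *basic* if its antecedents are statements. A basic question $\pi$ is *thin* if, for every model with countable domain, every assignment and every world $w$, there is a countable family of states supporting $\pi$ such that each state that contains $w$ and supports $\pi$ is included in a member of the family. A question is *plain* if its antecedents are thin, and *admissible* if its antecedents are plain.

Here and below, "countable" includes "finite". The basic questions form Grilletti's classical antecedent fragment. Statements are thin, and so is every question $\forall\vec z(\phi\sqcup\neg\phi)$, whether or not variables remain free. In both cases a family with one member suffices. Thin questions are closed under $\wedge$, $\sqcup$ and $\mathsf E$. Basic questions are plain, and plain questions are admissible.

Is every entailment from plain premises to an admissible conclusion witnessed by formulas, as in (1)? Theorems 1 and 2 in the next section show that it is. Theorem 3 in Section 3 shows that this fails as soon as the premises may use a basic antecedent that is not thin.

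## 2 A syntactic characterization of entailment

A world fixes the complete answer to a partition question, so in (1) the formula $\phi$ can stand for that answer. A world does not fix which example will be offered for $\mathsf Ex\,Px$. We need symbols for the choices made by the respondent.

A *blank* is a new rigid symbol whose arguments are individuals and relations of specified arities. It denotes an arbitrary set of such argument lists. If $\xi$ contains blanks, then $\xi\langle x\rangle$ results from giving each of them the extra argument $x$. We define $\xi\langle X\rangle$ in the same way for a list $X$ of relation variables.

**Definition 2 (Answer form).** For a question $\gamma$ with basic antecedents, the *answer form* $\gamma^\circ$ is given by

$$\begin{aligned}
\alpha^\circ&=\alpha,\\
(\gamma_1\wedge\gamma_2)^\circ&=\gamma_1^\circ\wedge\gamma_2^\circ,\\
(\gamma_1\sqcup\gamma_2)^\circ&=(B\to\gamma_1^\circ)\wedge(\neg B\to\gamma_2^\circ),\\
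(\forall x\,\gamma)^\circ&=\forall x\,\gamma^\circ\langle x\rangle,\\
(\mathsf Ex\,\gamma)^\circ&=\exists x\,Bx\wedge\forall x\,(Bx\to\gamma^\circ\langle x\rangle),\\
(\pi\to\gamma)^\circ&=\forall X\,(\pi^\circ(X)\to\gamma^\circ\langle X\rangle).
\end{aligned}$$

The right-hand sides are read classically. The blank $B$ is new each time, so no two answer forms share a blank. In the last clause the blanks of $\pi^\circ$ are ordinary predicates, because $\pi$ is basic, and $\pi^\circ(X)$ replaces them by a list $X$ of relation variables. This list is empty if $\pi$ is a statement.

A *resolution* of $\gamma$ is an interpretation $b$ of the blanks of $\gamma^\circ$. We write $[b]$ for the set of worlds at which $b$ makes $\gamma^\circ$ true.

For example, $(?\phi)^\circ$ is equivalent to $\forall\vec x(B\vec x\leftrightarrow\phi)$. A resolution of $\forall x\,\gamma$ amounts to a family $(b_d)_{d\in D}$ of resolutions of $\gamma$. A resolution of $\mathsf Ex\,\gamma$ consists of such a family and a set of *witnesses*. A resolution of $\pi\to\gamma$ is a family $(b_X)$ indexed by the resolutions $X$ of $\pi$. Except for the use of a set of witnesses in place of one, these are essentially the resolutions of Punčochář (2026), and the next lemma is a version of his correspondence between resolutions and support.

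**Lemma 1.** *Let $\gamma$ have basic antecedents. Then $s$ supports $\gamma$ iff $s\subseteq[b]$ for some resolution $b$ of $\gamma$.*

*Proof.* We use induction on $\gamma$. Both sides hold if $s$ is empty, so suppose it is not. Statements, $\wedge$ and $\sqcup$ are immediate. For $\forall$, choose one resolution for each individual. For $\mathsf E$, use a singleton set of witnesses in one direction and any one witness in the other. Finally, by the induction hypothesis for $\pi$, the state $s$ supports $\pi\to\gamma$ iff $s\cap[X]$ supports $\gamma$ for every $X$. This holds iff for every $X$ there is $b_X$ with $s\cap[X]\subseteq[b_X]$. ∎

**Definition 3 (Development).** Let $\tau$ consist of the rigid function symbols and countably many blanks. The *$\tau$-developments* are generated by

$$\theta ::= t_1\approx t_2\mid B(\vec t,\lambda\vec z_1.\theta_1,\dots,\lambda\vec z_k.\theta_k)\mid\neg\theta\mid\theta\wedge\theta\mid\theta\vee\theta\mid\exists x\,\theta\mid\forall x\,\theta,$$

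where the terms are rigid and $B\in\tau$. The abstract $\lambda\vec z.\theta$ denotes the set of tuples $\vec z$ that satisfy $\theta$.

Developments quantify over individuals only. They can consult a resolution of a conditional only at relations that they themselves define. Their truth values do not depend on the world.

**Definition 4 (Solution).** The *$\tau$-solutions* of an admissible question are as follows. Here $\theta$ is a $\tau$-development and $\xi_i$ is a $\tau$-solution of $\nu_i$.

| Question | Solutions |
|---|---|
| $\alpha$ | $\alpha$ |
| $\nu_1\wedge\nu_2$ | $\xi_1\wedge\xi_2$ |
| $\nu_1\sqcup\nu_2$ | $(\theta\to\xi_1)\wedge(\neg\theta\to\xi_2)$ |
| $\forall x\,\nu_1$ | $\forall x\,\xi_1$ |
| $\mathsf Ex\,\nu_1$ | $\exists x\,\theta\wedge\forall x\,(\theta\to\xi_1)$ |
| $\gamma\to\nu$ | $\gamma^\circ\to\xi$ |

In the last line the blanks of $\gamma^\circ$ are new, and $\xi$ is a $\tau^+$-solution of $\nu$, where $\tau^+$ adds them to $\tau$. A solution *over* $\Gamma$ is a $\tau$-solution, where the blanks in $\tau$ are those of $\Gamma^\circ=\{\gamma^\circ:\gamma\in\Gamma\}$.

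Between answer forms, developments and solutions, $\models$ denotes classical consequence, which concerns one structure at a time.

**Theorem 1.** *Let $\Gamma$ be a set of plain questions and let $\mu$ be admissible. If $\Gamma^\circ\models\xi$ for some solution $\xi$ of $\mu$ over $\Gamma$, then $\Gamma\models\mu$.*

*Proof.* By Lemma 1, it suffices to prove the following for models that interpret $\tau$.

> (∗) If a $\tau$-solution of $\mu$ is true throughout $s$, however its blanks outside $\tau$ are interpreted, then $s$ supports $\mu$.

We use induction on $\mu$ and may assume that $s$ is nonempty. Statements, $\wedge$ and $\forall$ are immediate. The truth value of $\theta$ depends neither on the world nor on the blanks outside $\tau$. So $\theta$ selects a disjunct, or provides a value of $x$, to which the induction hypothesis applies. For $\gamma\to\nu$, let $t\subseteq s$ support $\gamma$. By Lemma 1 we can interpret the new blanks so that $\gamma^\circ$ is true throughout $t$. The induction hypothesis for $\tau^+$ shows that $t$ supports $\nu$. ∎

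The converse also holds. The proof of (1) compares two worlds, but refuting a mention-some question can take infinitely many. Our plan is to show that, if no development supplies a witness, then counterexamples to all candidate witnesses can be placed on one domain. The difficulty is that their union may violate a conditional premise, since an antecedent can be supported by worlds taken from different counterexamples. We will make the counterexamples so independent that this happens only when a development defines a resolution that is true at all those worlds. On such a resolution the counterexamples already agree.

Before stating the theorem we prepare three tools: a definability property of thin questions, a translation into first order logic, and the construction just outlined.

### 2.1 Certificates

Let $\pi$ be basic. Let $\ell$ range over the occurrences of maximal statements in $\pi$ other than antecedents. Let $\alpha_\ell$ say that the statement at $\ell$ holds if all antecedents governing it do, and let $\vec x_\ell$ list the variables bound above $\ell$. Form the sentence $\pi^+(\vec Y)$ by deleting the antecedents, reading $\sqcup$ and $\mathsf E$ as $\vee$ and $\exists$, and putting $Y_\ell\vec x_\ell$ at each $\ell$. This sentence is positive in $\vec Y$. A list of relations that satisfies it is a *certificate*.

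Write $\alpha_\ell[s]$ for the set of values of $\vec x_\ell$ for which $\alpha_\ell$ is true throughout $s$. Write $\vec\alpha[s]$ for the list of these sets, and $\vec\alpha[w]$ for $\vec\alpha[\{w\}]$. Inclusions between lists are meant componentwise. A state supports $\alpha\to\pi_1$ iff its set of $\alpha$-worlds supports $\pi_1$. Hence the support clauses give

$$s\text{ supports }\pi\quad\text{iff}\quad\vec\alpha[s]\text{ is a certificate}\quad\text{iff}\quad\vec\alpha[s]\text{ includes a certificate}. \tag{2}$$

From a certificate $\vec Y$ we can define, by first order formulas, a resolution $X$ such that

$$\vec Y\subseteq\vec\alpha[w]\quad\text{implies}\quad w\in[X]. \tag{3}$$

To do so, interpret the blank of each subquestion $\pi_1\sqcup\pi_2$ or $\mathsf Ex\,\pi_1$ by the subformula $\pi_1^+$ of $\pi^+$. Suppose that $\vec Y\subseteq\vec\alpha[w]$. By induction on the subquestion $\pi_1$, whenever $\pi_1^+$ and the antecedents governing $\pi_1$ are true at $w$, so is the corresponding part of $\pi^\circ$. This gives (3).

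We use three facts about recursively saturated structures in a finite signature (Barwise and Schlipf 1976).

- **(R1)** Every satisfiable theory has a countable recursively saturated model.
- **(R2)** In such a model, a finite elementary partial map can be extended so as to have any given element in its domain, or in its range.
- **(R3)** Such a model is *resplendent*. That is, a sentence with new symbols and finitely many parameters is true in some expansion, provided it is consistent with the theory of the model with those parameters.

We also need a consequence of recursive saturation.

- **(R4)** Let $\vec Z^0\subseteq\vec Z^1\subseteq\cdots$ be defined by a recursive sequence of formulas with a fixed finite list of parameters. If a formula positive in $\vec Z$ holds of the union, then it holds of some $\vec Z^k$.

This follows by induction on the formula. Only the case $\forall x\,\zeta$ needs an argument. If that formula failed for every $\vec Z^k$, some element would realize the recursive type $\{\neg\zeta(x,\vec Z^k):k\in\mathbb N\}$, contrary to the induction hypothesis.

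A relation is *definable at $w$* if it is first order definable, with parameters, in the structure at $w$. Part (a) of the next lemma passes from a bound on cardinality to definability, in the manner of Chang (1964) and Makkai (1964).

**Lemma 2.** *Let $\pi$ be thin, let $s$ support $\pi$, and let $w,v\in s$.*

*(a) Some certificate $\vec Y\subseteq\vec\alpha[s]$ is definable at $w$. Its defining formulas can be taken from a finite list that depends only on $\pi$.*

*(b) There are $\vec Y\subseteq\vec Y'\subseteq\vec\alpha[s]$ such that $\vec Y$ is a certificate definable at $v$, and $\vec Y'$ is definable at $w$.*

*Proof.* Discard the symbols that do not occur in $\pi$, and treat its free variables as rigid constants. Regard a model as a two-sorted structure of worlds and individuals, in which each non-rigid symbol has an extra argument for the world.

(a) Suppose that no finite list works. By compactness and (R1), there is a countable recursively saturated model with a world $w$ such that $\vec\alpha[W]$ is a certificate but includes no certificate definable at $w$.

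Consider the model whose worlds are *all* structures on the same domain with the same rigid part. Thinness gives a countable family of states $s_n$ for $w$ in this model. Each $\vec Y^n=\vec\alpha[s_n]$ is a certificate. We will construct an automorphism $f$ of the structure at $w$ such that

$$f(\vec Y^n)\not\subseteq\vec\alpha[W]\quad\text{for every }n. \tag{4}$$

Transporting the worlds of $W$ along $f^{-1}$ then gives a state that contains $w$ and supports $\pi$. By (4) this state is included in no $s_n$, which is a contradiction.

The structure at $w$ is recursively saturated, so we can construct $f$ by back and forth, using (R2). It suffices to show that any finite map $\vec a\mapsto\vec b$ that is elementary for this structure can be extended to secure (4) for a given $n$.

For each $\ell$, recursively enumerate the statements with variables for $\vec a$ and $\vec x_\ell$. Put $\vec c$ into $Z^k_\ell$ if $\alpha_\ell[W]$ contains every $\vec d$ for which $\vec b\vec d$ and $\vec a\vec c$ agree at $w$ on the first $k$ statements. These sets increase with $k$ and are defined by a recursive sequence of two-sorted formulas.

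Suppose that some $\vec c\in Y^n_\ell$ belongs to no $Z^k_\ell$. Recursive saturation gives $\vec d\notin\alpha_\ell[W]$ such that $\vec a\vec c\mapsto\vec b\vec d$ is elementary at $w$. This is the extension we need.

Otherwise $\vec Y^n\subseteq\bigcup_k\vec Z^k$, and by (R4) some $\vec Z^k$ is a certificate. Consider the patterns of truth values for the first $k$ statements. Let $\delta_\ell$ be the disjunction of those patterns that hold of $\vec b\vec d$ only when $\vec d\in\alpha_\ell[W]$. With parameters $\vec a$, the formulas $\vec\delta$ define $\vec Z^k$ at $w$. With parameters $\vec b$, they define a list included in $\vec\alpha[W]$. This list is also a certificate, because $\vec a\mapsto\vec b$ is elementary. That contradicts the choice of the model.

(b) By (a), take a certificate $\vec Z\subseteq\vec\alpha[s]$ definable at $w$. Call a formula $C_\ell(\vec x_\ell)$ *safe* if it uses only $\vec Z$ and rigid symbols, and

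$$\textstyle\bigwedge_m\forall\vec x_m(Z_m\vec x_m\to\alpha_m)\ \models\ \forall\vec x_\ell(C_\ell\to\alpha_\ell).$$

The safe formulas for each $\ell$ are recursively enumerable and closed under disjunction. Their extensions are definable at $w$ and included in $\alpha_\ell[s]$. So it suffices to find a certificate definable at $v$ each of whose components is included in the extension of a safe formula.

We will use only the fact that $\vec Z$ is a certificate included in $\vec\alpha[v]$. Once the defining formulas and the safe formulas are chosen, the desired property is expressed by a first order sentence about the structure $(v,\vec Z)$. By (R1) we may therefore assume that this structure is countable and recursively saturated.

Let $t$ consist of all structures $u$ that have the domain and rigid part of $v$ and satisfy $\vec Z\subseteq\vec\alpha[u]$. Then $t$ contains $v$ and supports $\pi$. By (a), some certificate $\vec Y\subseteq\vec\alpha[t]$ is definable at $v$. Apply (R3) to the reduct consisting of $\vec Z$ and the rigid part. It shows that every tuple in $\alpha_\ell[t]$ satisfies a safe formula. By (R4), a single safe formula holds of all tuples in $Y_\ell$. ∎

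### 2.2 Translation

We continue to regard models as two-sorted structures.

**Lemma 3.** *For plain $\gamma$, the condition "the set $S$ of worlds supports $\gamma$" is expressible by a two-sorted first order formula. For admissible $\mu$, the condition "$S$ does not support $\mu$" is expressible in the form $\exists\vec U\,\zeta$, where $\vec U$ are relation variables and $\zeta$ is first order.*

*Proof.* The first claim follows by induction, and only the case $\pi\to\gamma$ needs attention. Consider the sets

$$\{v\in S:\vec Y\subseteq\vec\alpha[v]\},$$

where $\vec Y$ is a certificate defined at some $w\in S$ by formulas from the finite list of Lemma 2(a). Each such set supports $\pi$, and each nonempty subset of $S$ that supports $\pi$ is included in one of them. So it suffices to say that they all support $\gamma$. This takes a finite conjunction and quantifiers over $w$ and the parameters.

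For the second claim, $S$ fails to support $\gamma\to\nu$ iff some $S'\subseteq S$ supports $\gamma$ and fails to support $\nu$. The other cases follow because conditions of the stated form are closed under conjunction, disjunction and first order quantification. To move $\forall x$ past $\exists\vec U$, give each relation in $\vec U$ an extra argument. ∎

Next we remove the relational arguments of blanks, in the spirit of Keisler's (1970) weak models. Let $B\in\tau$, and let $\Lambda$ be a list of abstracts of developments that fits $B$ and has free variables $\vec u$. Introduce an ordinary predicate $B_\Lambda(\vec x,\vec u)$ for $B(\vec x,\Lambda)$. Let $\hat\tau$ consist of these predicates and the rigid function symbols. Replacing outermost occurrences of blanks translates each development into a first order $\hat\tau$-formula. Let $V$ be the set of translations of the extensionality axioms

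$$\forall\vec u\,\vec u'\,\bigl(\Lambda(\vec u)=\Lambda'(\vec u')\to\forall\vec x\,(B_\Lambda(\vec x,\vec u)\leftrightarrow B_{\Lambda'}(\vec x,\vec u'))\bigr),$$

where $=$ abbreviates componentwise coextensiveness.

Every $\tau$-structure induces a model of $V$. Conversely, given a model of $V$, let $B$ hold of $(\vec d,X)$ iff there are $\Lambda$ and $\vec e$ such that the translation of $\Lambda(\vec e)$ defines $X$ and $B_\Lambda(\vec d,\vec e)$ holds. By induction, using $V$, each development agrees with its translation. So every model of $V$ is induced by a $\tau$-structure. Given $V$, every $\hat\tau$-formula is also equivalent to the translation of a development. We will no longer distinguish the two.

Fix a model that interprets $\tau$. Call a relation *developable* if a development defines it with parameters, and call a list developable if its members are. Induction on developments gives the following.

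> (∗∗) Changing the blanks only at argument lists that contain an undevelopable relation leaves the truth values of all developments unchanged.

The translation thus sees only part of each resolution. We now describe what it can say about that part.

**Definition 5 (Following).** Let $b$ be a resolution of a plain question. The state $s$ *follows* $b$ under these conditions, according to the form of the question:

- $\alpha$: the state $s$ supports $\alpha$.
- $\gamma_1\wedge\gamma_2$: it follows both components of $b$.
- $\gamma_1\sqcup\gamma_2$: it follows the component that $b$ selects.
- $\forall x\,\gamma$: it follows every $b_d$, with $d$ as the value of $x$.
- $\mathsf Ex\,\gamma$: it follows $b_d$ for every witness $d$, with $d$ as the value of $x$, and there is a witness unless $s$ is empty.
- $\pi\to\gamma$: it supports $\pi\to\gamma$, and $s\cap[X]$ follows $b_X$ for every developable $X$.

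**Lemma 4.** *Let $b$ be a resolution of a plain question $\gamma$.*

*(a) If $s\subseteq[b]$, then $s$ follows $b$.*

*(b) If $s$ follows $b$, then $s\subseteq[b']$ for a resolution $b'$ that differs from $b$ only at argument lists containing an undevelopable relation. In particular, $s$ supports $\gamma$.*

*(c) If the blanks of $\gamma^\circ$ belong to $\tau$, then a set of two-sorted first order formulas, using $\hat\tau$, expresses that $W$ follows their interpretation.*

*Proof.* Part (a) follows by induction, using Lemma 1 for conditionals.

For (b), use induction again. Except in the case of a conditional, change just those components that $s$ is required to follow. For $\pi\to\gamma_1$ and developable $X$, obtain $b'_X$ from the induction hypothesis applied to $s\cap[X]$. For any other $X$, the state $s\cap[X]$ supports $\pi$ and hence $\gamma_1$. Lemma 1 then gives $b'_X$ with $s\cap[X]\subseteq[b'_X]$.

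For (c), unwind Definition 5. It yields a condition for each subquestion outside the antecedents that is a statement, a conditional or an $\mathsf E$-question, and for each choice of developments defining resolutions of the antecedents that govern it. The worlds at which these resolutions are true form a definable set $S$. That the choices above the subquestion lead to it is expressed by a development. The condition says that, for all values of the bound variables and parameters that make this development true, one of the following holds. For a statement or a conditional, $S$ supports it. For an $\mathsf E$-question, $S$ is empty or there is a witness, the latter being again a development. By Lemma 3 these conditions are first order. ∎

### 2.3 Splitting

A *$\tau$-base* is a set $T$ of $\tau$-developments and answer forms of plain questions, with finitely many free variables altogether. The blanks of its answer forms must belong to $\tau$, and no two of these forms may share a blank. Write $T\Vdash\mu$ if every state throughout which $T$ is true supports $\mu$, in all models that interpret $\tau$ and under all assignments.

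The next lemma takes the place of Grilletti's disjunction and existence properties, which fail when questions are among the premises.

**Lemma 5.** *Let $T$ be a $\tau$-base in which $x$ is not free, and let $\nu_1,\nu_2$ be admissible. Suppose that $T\Vdash\mathsf Ex(\nu_1\sqcup\nu_2)$, with all free variables among $\vec y$. Then there are $\tau$-developments $\theta_1,\theta_2$, with free variables among $\vec y,x$, such that*

$$\models\exists x(\theta_1\vee\theta_2),\qquad T,\theta_1\Vdash\nu_1,\qquad T,\theta_2\Vdash\nu_2 .$$

*Proof.* Treat $\vec y$ as rigid constants. Let $\Theta_i$ be the set of developments $\theta(x)$ such that $T,\theta\Vdash\nu_i$. It contains $\neg x\approx x$. It is closed under disjunction, since the truth of a development does not depend on the world. If the lemma fails, compactness therefore shows that

$$\Delta_0=V\cup\{\neg\exists x\,\theta:\theta\in\Theta_1\cup\Theta_2\}$$

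is satisfiable. We derive a contradiction.

Let $\Sigma_i(x)$ be the two-sorted theory consisting of

- $V$ and the developments in $T$;
- the formulas of Lemma 4(c) for each answer form in $T$;
- the formula $\zeta$ of Lemma 3 for "$W$ does not support $\nu_i$", with $\vec U$ as new symbols.

By Lemma 4(a), any counterexample to $T,\theta\Vdash\nu_i$ yields a model of $\Sigma_i\cup\{\theta\}$. Hence

$$\Sigma_i\models\neg\theta\quad\text{implies}\quad\theta\in\Theta_i. \tag{5}$$

*Constructing the counterexamples.* We use the many-sorted interpolation theorem (Feferman 1968), combined with compactness. It says that if two theories are jointly unsatisfiable, then some sentence that uses only their common sorts and symbols is implied by one and refuted by the other.

Take a countably infinite set $C$ of new individual constants. The *shared language* has the sort of individuals and the symbols $\hat\tau$, $\vec y$ and $C$. During the construction we introduce languages $L_0,L_1,\dots$. Each extends the shared language by its own sort of worlds, its own copies of the other symbols of $\Sigma_1$ and $\Sigma_2$, and its own countably infinite set of world constants.

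Starting from $\Delta_0$, we enlarge a satisfiable set $\Delta$, each of whose sentences is shared or belongs to a single $L_n$. At every stage, $\Delta$ mentions only finitely many world constants and members of $C$. There are four kinds of steps.

1. For $d\in C$ and $i\in\{1,2\}$, introduce a new language and add its copy of $\Sigma_i(d)$. This preserves satisfiability. Otherwise interpolation gives a development $\theta(x)$ with $\Delta\models\theta(d)$ and $\Sigma_i(d)\models\neg\theta(d)$. Then $\theta\in\Theta_i$ by (5), contrary to $\neg\exists x\,\theta\in\Delta_0$.

2. For a sentence of a language already introduced, add it or its negation, preserving satisfiability.

3. For a sentence $\exists z\,\beta(z)$ of such a language, add $\exists z\,\beta(z)\to\beta(c)$, where $c$ is an unused constant of the appropriate sort.

4. For formulas $\beta(\vec z)$ and $\beta'(\vec z)$ of two different such languages, with $\vec z$ individual variables, take distinct unused constants $\vec c$ from $C$. Add $\beta(\vec c)$ and $\neg\beta'(\vec c)$ if this preserves satisfiability.

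Suppose that step 4 adds nothing. Put $\beta(\vec c)$ and the part of $\Delta$ in its language on one side, and $\neg\beta'(\vec c)$ and the rest of $\Delta$ on the other. Interpolation gives a shared formula $\theta$ such that

$$\Delta\models\forall\vec z(\beta\to\theta)\qquad\text{and}\qquad\Delta\models\forall\vec z(\theta\to\beta'). \tag{6}$$

There are countably many tasks, so we can arrange that each is eventually performed. In the limit, the $L_n$-sentences of $\Delta$ form a complete theory with witnesses. Let $M_n$ be its term model, and let $W_n$ be the set of worlds of $M_n$. These models have the same individuals, all named in $C$, and they interpret the shared language in the same way. Their common part satisfies $V$, so it is induced by a $\tau$-structure.

Let $M$ be the model with this interpretation of $\tau$ whose set of worlds $W$ is the disjoint union of the $W_n$. By step 1, for each $i$ and each value of $x$, some $W_n$ fails to support $\nu_i$. Thus

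$$W\text{ does not support }\mathsf Ex(\nu_1\sqcup\nu_2). \tag{7}$$

*States that meet two counterexamples.* Suppose that $t\subseteq W$ supports a thin question $\pi$, under some assignment, and contains worlds $v\in W_m$ and $w\in W_n$ with $m\ne n$. We claim that $t\subseteq[X]$ for a developable resolution $X$ of $\pi$.

Lemma 2(b) gives $\vec Y\subseteq\vec Y'\subseteq\vec\alpha[t]$, where the certificate $\vec Y$ is definable in $M_m$ and $\vec Y'$ is definable in $M_n$. All parameters have names. Since $Y_\ell\subseteq Y'_\ell$, step 4 added nothing for the formulas that define these two relations. By (6), there is a developable $\vec Z$ with $\vec Y\subseteq\vec Z\subseteq\vec Y'$. It is a certificate included in $\vec\alpha[t]$, and (3) provides $X$.

*Taking the union.* We now show, for all plain questions, assignments, resolutions $b$ and states $s\subseteq W$, that $s$ follows $b$ if every $s\cap W_n$ does. We use induction on the question. Every case except $\pi\to\gamma$ is immediate from Definition 5.

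In that case, the induction hypothesis shows that $s\cap[X]$ follows $b_X$ for every developable $X$. By Lemma 4(b), these states support $\gamma$. It remains to see that $s$ supports $\pi\to\gamma$. Let $t\subseteq s$ support $\pi$. If $t$ lies within one $W_n$, then it supports $\gamma$, because $s\cap W_n$ supports the conditional. Otherwise, by the preceding claim, $t\subseteq s\cap[X]$ for a developable $X$, and again $t$ supports $\gamma$.

Each $W_n$ follows the resolution that $M$ assigns to each answer form in $T$. Hence so does $W$. The answer forms have disjoint sets of blanks, so Lemma 4(b) lets us change all these resolutions at once, making every answer form true throughout $W$. By (∗∗), the developments in $T$ remain true. Now $T$ is true throughout $W$, and (7) contradicts the hypothesis. ∎

### 2.4 The characterization

We can now prove the converse of Theorem 1.

**Theorem 2.** *Let $\Gamma$ be a set of plain questions and $\mu$ an admissible question, with all free variables among the finite list $\vec y$. If $\Gamma\models\mu$, then there is a solution $\xi$ of $\mu$ over $\Gamma$, with free variables among $\vec y$, such that $\Gamma^\circ\models\xi$.*

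*Proof.* Lemma 1 gives $\Gamma^\circ\Vdash\mu$. So it suffices to prove the following for all $\tau$, all $\tau$-bases $T$, and all lists $\vec y$ that contain the free variables of $T$ and $\mu$ but no bound variable of $\mu$. If $T\Vdash\mu$, then $T$ implies a $\tau$-solution of $\mu$ with free variables among $\vec y$. We use induction on $\mu$.

If $\mu$ is a statement, consider states with one world. If $\mu$ is a conjunction, treat each conjunct separately.

If $\mu=\forall x\,\nu$, then $T\Vdash\nu$, because $x$ is not free in $T$. Apply the induction hypothesis and generalize on $x$.

If $\mu=\gamma\to\nu$, then $T\cup\{\gamma^\circ\}$ is a $\tau^+$-base, and $T,\gamma^\circ\Vdash\nu$ by Lemma 1. The induction hypothesis gives a $\tau^+$-solution $\xi$ of $\nu$ with $T\models\gamma^\circ\to\xi$.

If $\mu=\mathsf Ex\,\nu$, apply Lemma 5 with $\nu_1=\nu_2=\nu$, and let $\theta=\theta_1\vee\theta_2$. Then $\exists x\,\theta$ is valid and $T,\theta\Vdash\nu$. The induction hypothesis gives a solution $\xi$ of $\nu$ with $T,\theta\models\xi$. Hence $T\models\exists x\,\theta\wedge\forall x(\theta\to\xi)$.

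If $\mu=\nu_1\sqcup\nu_2$, apply Lemma 5 with a new variable $x$, and let $\theta=\exists x\,\theta_1$. Then $T,\theta\Vdash\nu_1$. Since $\neg\theta$ implies $\exists x\,\theta_2$, also $T,\neg\theta\Vdash\nu_2$. The induction hypothesis gives solutions $\xi_1,\xi_2$ with $T\models(\theta\to\xi_1)\wedge(\neg\theta\to\xi_2)$. ∎

To illustrate, suppose it is known that someone is coming to the party and that everyone who is coming can give me a ride. Then *Who is coming?* ($?Px$) entails *Who can give me a ride?* ($\mathsf Ex\,Rx$). No term of the language need name a suitable person. The development $Bx$, where $B$ is the blank of the premise, supplies a nonempty set of them.

For an example with conditional premises, let $p,q,r$ be closed statements. Any two worlds agree on at least one of $p$, $q$ and $p\leftrightarrow q$. Hence

$$?p\to{?r},\quad ?q\to{?r},\quad ?(p\leftrightarrow q)\to{?r}\ \models\ {?r},$$

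although none of the three antecedents is assumed to be settled. If $B_1,B_2,B_3$ are the blanks of the premises, their answer forms imply that $r$ is equivalent to the development

$$\bigvee_{i,j\in\{\top,\bot\}}\bigl(B_1(i)\wedge B_2(j)\wedge B_3(i\leftrightarrow j)\bigr).$$

When the premises are partition questions, the blanks can be eliminated. The answer form of $?\phi$ says only that its blank is coextensive with $\phi$, so we may substitute $\phi$ for that blank. Our developments then become those of Shan and ten Cate, and Theorems 1 and 2 give the following.

**Corollary 1.** *Let $\chi$ be a closed statement, $\Phi$ a set of statements, and $\mu$ a closed basic question. Then $\chi$ and the questions $?\phi$ for $\phi\in\Phi$ entail $\mu$ iff the blanks of $\mu^\circ$ can be replaced by developments of $\Phi$ so that $\chi$ implies the result in first order logic.*

The case $\mu={?\psi}$ is (1).

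Answer forms of conditionals contain quantifiers over relations. These do not make the characterization any less effective.

**Corollary 2.** *If a set $\Gamma$ of plain questions entails an admissible question $\mu$, then so does a finite subset of $\Gamma$. Given a finite such $\Gamma$ and such a $\mu$, one can compute a solution as in Theorem 2.*

*Proof.* Let $\xi$ be a solution with free variables among $\vec y$. By Definition 4, the claim $\Gamma^\circ\models\xi$ unwinds into finitely many claims $T\models\beta$, where $T$ is a base and $\beta$ is a statement or a development.

Apply Lemma 4 and (∗∗) to models with one world. They show that $T\models\beta$ iff $\beta$ follows in first order logic from $V$, the developments in $T$, and the conditions of Lemma 4(c) specialized to one world. At one world, support is classical truth with $\sqcup$ and $\mathsf E$ read as $\vee$ and $\exists$. So these conditions can be generated effectively.

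First order compactness now shows that $\xi$ follows from finitely many members of $\Gamma^\circ$. Add those whose blanks occur in $\xi$, and apply Theorem 1. For the second claim, search through solutions and first order proofs together. ∎

## 3 Comparing kinds of questions

The characterization suggests two comparisons. We first compare thin antecedents with the other basic ones, and then with partition questions.

### 3.1 Thin and other antecedents

Some familiar basic questions are not thin. Over an infinite domain, a world where $q$ is false can be combined with any complete answer about $P$ to settle the conditional question $q\to{?Px}$. Similarly, a world where $R$ holds of all pairs is compatible with any choice function offered for $\forall x\,\mathsf Ey\,Rxy$.

These questions are allowed as premises and as conclusions in Theorem 2. They are excluded only as antecedents within plain questions. Definitions 2–4 make sense without that exclusion, but the theorem needs it in every case.

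**Theorem 3.** *Let $\pi$ be a basic question that is not thin. Then, with finitely many new predicate symbols including $q$ and $R$, there are a finite set $\Gamma$ and a plain question $\mu$ such that:*

*(a) every member of $\Gamma$ is basic, except for $\pi\to(\neg q\sqcup\mathsf Ex\,Rx)$;*

*(b) $\Gamma\models\mu$;*

*(c) $\Gamma^\circ$ implies no solution of $\mu$ over $\Gamma$.*

*Proof.* Let $q$ be nullary and $R$ unary. Let $\vec K$ and $\vec Z$ be lists of new predicates with the arities of a certificate for $\pi$. Write $?\vec K$ and $?\vec Z$ for the conjunctions of the corresponding partition questions. Let $\chi$ be the statement

$$\pi^+(\vec Z)\ \wedge\ \vec Z\subseteq\vec K\ \wedge\ \vec Z\subseteq\vec\alpha\ \wedge\ (q\to\vec K\subseteq\vec\alpha).$$

Put

$$\Gamma=\{\chi,\ ?\vec K,\ \pi\to(\neg q\sqcup\mathsf Ex\,Rx)\},\qquad\mu=\neg q\sqcup(?\vec Z\to\mathsf Ex\,Rx).$$

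For (b), let $s$ support $\Gamma$ but not $\neg q$, and choose $w\in s$ at which $q$ is true. Let a nonempty $t\subseteq s$ support $?\vec Z$. The value of $\vec Z$ on $t$ is a certificate included in $\vec\alpha[t]$. It is also included in the value of $\vec K$, which is constant on $s$ and included in $\vec\alpha[w]$. By (2), $t\cup\{w\}$ supports $\pi$. This state does not support $\neg q$, so it supports $\mathsf Ex\,Rx$. Hence so does $t$.

For (c), the answer form of the conditional premise is

$$\forall X\Bigl(\pi^\circ(X)\to\bigl(B_1(X)\to\neg q\bigr)\wedge\bigl(\neg B_1(X)\to\exists x\,B_2(x,X)\wedge\forall x(B_2(x,X)\to Rx)\bigr)\Bigr).$$

Suppose that $\Gamma^\circ$ implies a solution $(\theta\to\neg q)\wedge(\neg\theta\to\xi)$ of $\mu$.

Fix a model with countable domain $D$, an assignment, and a world $w$ at which thinness fails. Some state containing $w$ supports $\pi$, so $\vec\alpha[w]$ is a certificate. Also $D$ is infinite, since otherwise the finitely many states $[X]$ would witness thinness.

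Interpret the blanks of $?\vec K$ by $\vec\alpha[w]$. Make $B_1$ always false, and let $B_2(d,X)$ hold iff $d=e(X)$. Here $e$ maps the resolutions of $\pi$ into $D$. We choose it to be injective on the set $\mathcal D$ of resolutions that are developable under this very interpretation.

To do so, split $D$ into infinite sets $D_0,D_1,\dots$. Let $\mathcal D_n$ consist of the resolutions definable, with parameters, by developments in which $B_2$ is nested at most $n$ deep. The set $\mathcal D_n$ is countable and depends only on the restriction of $e$ to $\mathcal D_{n-1}$, where $\mathcal D_{-1}=\emptyset$. So we can recursively map $\mathcal D_n\setminus\mathcal D_{n-1}$ injectively into $D_n$. Outside $\mathcal D=\bigcup_n\mathcal D_n$, define $e$ arbitrarily.

Expand $w$ by making $q$ true and setting $\vec K=\vec Z=\vec\alpha[w]$ and $R=D$. This makes $\Gamma^\circ$ true. Therefore $\theta$ is false.

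Since $\mathcal D$ is countable and thinness fails, some state $s\ni w$ of the original model supports $\pi$ and is included in no $[X]$ with $X\in\mathcal D$. Change $B_1$ so that it holds exactly outside $\mathcal D$. By (∗∗), $\theta$ remains false. This time expand each $v\in s$ by making $q$ false and setting

$$\vec K=\vec\alpha[w],\qquad\vec Z=\vec\alpha[s],\qquad R=\{e(X):X\in\mathcal D,\ v\in[X]\}.$$

Then $\chi$ and the answer form of $?\vec K$ are true at $v$. So is the answer form of the conditional, because if $v\in[X]$ and $B_1(X)$ is false, then $e(X)\in R$.

Hence $\xi$ is true throughout $s$, however its further blanks are interpreted. By (∗), $s$ supports $?\vec Z\to\mathsf Ex\,Rx$. As $\vec Z$ is constant on $s$, some individual belongs to $R$ at every world of $s$. Since $e$ is injective on $\mathcal D$, a single $X\in\mathcal D$ satisfies $s\subseteq[X]$. This contradicts the choice of $s$. ∎

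Thus a class of basic questions can be added to the antecedents permitted in premises, without loss of Theorem 2, exactly when all its members are thin. This concerns solutions in the sense of Definition 4. It does not rule out other kinds of characterization for particular antecedents.

### 3.2 Partitions and partition questions

Say that a question *expresses a partition* if, in every model, it is supported by exactly the subsets of the cells of some partition of the worlds. Every basic question of this kind is thin. One might expect all of them to be covered by (1) already. They are not.

**Theorem 4.** *In the signature with one unary predicate $P$ and one rigid unary function symbol $f$, some closed basic question expresses a partition but is equivalent to no set of partition questions.*

*Proof.* For $j\in\mathbb Z/8\mathbb Z$, let $\beta_j(x)$ say that the truth values of $Px$, $Pfx$ and $Pffx$ are the three binary digits of $j$, most significant first. Put

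$$\pi=\forall x\bigsqcup_j(\beta_j\vee\beta_{j+1}).$$

Let $\rho_w(d)$ be the point of the circle $\mathbb R/\mathbb Z$ whose binary digits are the truth values at $w$ of $Pd,Pfd,Pffd,\dots$. Then $\rho_w(fd)=2\rho_w(d)$. If $\beta_j(d)$ is true at $w$, then $\rho_w(d)$ lies in the closed arc from $j/8$ to $(j+1)/8$.

We claim that $s$ supports $\pi$ iff $\rho_w$ is the same for all $w\in s$. The condition is sufficient, because each point lies in just one arc or in two adjacent ones. Conversely, if $s$ supports $\pi$ and $w,v\in s$, then $\rho_w(d)$ and $\rho_v(d)$ are at distance at most $1/4$ for all $d$. Passing from $d$ to $fd$ doubles such a distance, so the distance is always zero. Thus $\pi$ expresses a partition.

Now take a domain made of disjoint copies of $\mathbb N$, with $f$ as successor on each. Set one copy aside. On the others, interpret $P$ so that every infinite binary sequence occurs on infinitely many copies. For each sequence $u$, let $w_u$ be the world that puts $u$ on the copy set aside. All these worlds are isomorphic.

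By Gaifman's (1982) locality theorem, for each statement $\psi$ there is a radius $r$ such that tuples in a structure with isomorphic $r$-neighbourhoods agree on $\psi$. (Here $f$ is replaced by its graph.) Since the worlds are isomorphic, the truth of $\psi(\vec d)$ at $w_u$, for fixed $\vec d$, depends on only finitely many digits of $u$. So the sequences that make it true and those that make it false form two compact subsets of Cantor space.

Suppose that $\pi\models{?\psi}$. Sequences that represent the same point of the circle give worlds in the same cell of $\pi$. The images of our two compact sets are therefore disjoint closed sets that cover the circle. The circle is connected, so one of them is empty. Hence the state consisting of all $w_u$ supports every partition question that $\pi$ entails, although it does not support $\pi$. ∎

Corollary 1 therefore extends (1) even if one considers only conclusions that express partitions.

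## 4 Conclusion

We have shown that plain premises entail an admissible conclusion exactly when developments can make all the choices that the conclusion calls for. This includes the theorem of Shan and ten Cate. It also covers mention-some, disjunctive and conditional questions, and dependence on thin questions, on both sides of the entailment. Among basic antecedents, thinness marks the exact limit of the characterization.

Two problems remain. We have not treated premises whose antecedents are not basic, such as a dependence between dependence questions. Their blanks would take functions on relations as arguments, and it is open whether a condition like thinness determines the limit there too. Also, thinness is a semantic condition. Lemma 2 gives it syntactic consequences, but we do not know a natural grammar that generates all thin questions up to equivalence.
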